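# THE EXACT CONVERGENCE REGION OF THE ACCELERATED HYBRID STEEPEST DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The accelerated hybrid steepest descent method (AHSDM) [Slavakis, Yamada and Ono, '17] minimizes a convex loss $f+g$, with $L$-Lipschitz $\nabla f$, over the fixed points of an affine mapping $Tx=Qx+\pi$ of a Euclidean space, where $Q$ is symmetric and $0\preceq Q\preceq I$. It is defined for every averaging parameter $\alpha\in(0,1)$, but its original guarantee requires $\alpha\ge 1/2$ and a step size with $\lambda L<2(1-\alpha)$. This paper finds the exact region. For each such $T\neq\mathrm{Id}$ with a fixed point, and each $\alpha\in(0,1)$, AHSDM converges on all tasks that admit a primal-dual solution if and only if
$$\lambda L<2-\tfrac12(1+\alpha)\|I-Q\|.$$
For $\alpha<1/3$, this cannot be explained by Fejér monotonicity, and the recursion may diverge once $\partial g$ is replaced by a monotone operator. The proof rests on an explicit Zames–Falb multiplier of infinite length. Its estimates hold uniformly down to $\alpha=0$, the Arrow–Hurwicz method, where the iterates stay bounded and their averages achieve the rate $O(1/n)$.

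***Index Terms***— Composite optimization, hybrid steepest descent method, primal-dual methods, step size, Zames–Falb multiplier.

## 1. INTRODUCTION

Let $\mathcal X:=\mathbb R^D$, and let $f,g$ belong to the class $\Gamma_0(\mathcal X)$ of proper, lower semicontinuous convex functions, with $\nabla f$ being $L$-Lipschitz. The *accelerated hybrid steepest descent method (AHSDM)* [15], later renamed the Fejér-monotone HSDM [14], addresses the task
$$\min_{x\in\mathcal X}\ f(x)+g(x)\quad\text{subject to}\quad Hx=c. \tag{1}$$
It accesses the constraint through an affine mapping $Tx=Qx+\pi$, whose fixed points are the feasible points, and through the average $T_\alpha:=\alpha T+(1-\alpha)\mathrm{Id}$. The algorithm is stated for all $\alpha\in(0,1)$, while convergence is established for $\alpha\ge1/2$ and $\lambda L<2(1-\alpha)$. This bound improves as $\alpha$ decreases, up to the point where the analysis stops. What happens in the other half of the interval, and what is the true limit on $\lambda$?

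Earlier answers are best compared through $\theta:=\alpha/(1-\alpha)$. AHSDM is a primal-dual recursion of the Chambolle–Pock and Condat–Vũ type [4, 5, 17], with extrapolation parameter $\theta$ and normalized step-size product $\varrho:=(1-\alpha)\|I-Q\|$.

For $\alpha=1/2$, it has the form of PG-EXTRA [13], whose sharp step-size bound is due to Li and Yan [9]. For $f=0$, convergence is known when $\theta>1/2$, that is, $\alpha>1/3$, and $\varrho<4/(1+2\theta)$ [2, 6]. Also for $f=0$, Upadhyaya [16] reaches all $\theta\in(0,1]$ under
$$\varrho<\frac{4\theta(2-\theta)}{1-2\theta+9\theta^2-4\theta^3}.$$
This bound vanishes with $\theta$, so for any given $T$ it excludes all small $\alpha$. The results of [2, 16] allow a general proximal step in the dual variable, which is not considered here.

The endpoint $\theta=0$ is the Arrow–Hurwicz method, which need not converge without strong convexity [7]. Its averages are known to achieve the rate $O(1/n)$ in unconstrained bilinear games [1], and in matrix games with an interior equilibrium [11].

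This paper determines the convergence region for every admissible $T$ and every $\alpha\in(0,1)$, with both $f$ and $g$ present. If $T$ is a projection, for example, the region is $\lambda L<(3-\alpha)/2$. The main novelty lies in the range $\alpha<1/3$, where monotonicity of $\partial g$ provably does not suffice. Two consequences follow for (1) with $f=0$, under the classical condition $\varrho\le1$. The Chambolle–Pock method, extrapolated in the dual variable, converges for *every* $\theta\in(0,1]$. The Arrow–Hurwicz method has the ergodic rate $O(1/n)$ for arbitrary $g$.

The framework of the proof comes from control theory. The multipliers are those of Zames and Falb [19] and Willems and Brockett [18], which were brought to optimization in [8]. The continuation argument follows Megretski and Rantzer [10]. The new ingredients are a multiplier whose phase is *exactly* $\omega/2$ on a whole arc of frequencies, and an energy estimate that runs backward in time.

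## 2. AFFINE MAPPINGS, OPTIMAL PAIRS AND A MULTIPLIER

Matrix norms are spectral. The inner product is extended to $\mathbb C^D$ so that it is linear in its first argument, and $G^*$ denotes the convex conjugate of $G$. Throughout, $\alpha\in[0,1)$, $\beta:=1-\alpha$, $\theta:=\alpha/\beta$, and $\lambda,L>0$. Proofs are deferred to Secs. 4 and 5.

**Assumption 1.** Mapping $Tx=Qx+\pi$ has a fixed point, and $A:=I-Q$ is symmetric, positive semidefinite and nonzero, with $\beta\|A\|\le1$.

For every $\alpha$, this covers all mappings $T\ne\mathrm{Id}$ of [15, Assumption 5] that have a fixed point, since there $0\preceq Q\preceq I$. Put $U:=A^{1/2}$. For any fixed point $x_*$, one has $(\mathrm{Id}-T)x=A(x-x_*)$ and $\operatorname{Fix}T=x_*+\ker U$.

**Definition 2.** A pair $(x_*,w_*)\in\operatorname{Fix}T\times\mathcal X$ is *optimal* if $\nabla f(x_*)+\xi_*+Uw_*=0$ for some $\xi_*\in\partial g(x_*)$. In that case, $x_*$ is called a *solution*.

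Since $\operatorname{ran}U=(\ker U)^\perp$, these are precisely the solutions of the variational-inequality problem $\mathrm{VIP}(\nabla f+\partial g,\operatorname{Fix}T)$ of [15]. They minimize $f+g$ over $\operatorname{Fix}T$.

**Fact 3** ([3], [12, Thm. 2.1.5])**.** Let $G\in\Gamma_0(\mathcal X)$.

(i) $\operatorname{Prox}_G$ is nonexpansive, and the graph of $\partial G$ is closed.

(ii) For $\varepsilon>0$, the Moreau envelope $G^\varepsilon:=\min_x\{G(x)+\|\cdot-x\|^2/(2\varepsilon)\}$ is convex and has a Lipschitz gradient. Moreover, $\nabla G^\varepsilon(e+\varepsilon q)=q$ whenever $q\in\partial G(e)$.

(iii) If $\nabla G$ is $\ell$-Lipschitz, then, for all $e,e'$,
$$G(e)\ge G(e')+\langle\nabla G(e'),e-e'\rangle+\tfrac1{2\ell}\|\nabla G(e)-\nabla G(e')\|^2.$$

Call $G\in\Gamma_0(\mathcal X)$ *centered* if $\min G=G(0)=0$. Then $G$ and $G^*$ are nonnegative, and $G(e)+G^*(q)=\langle q,e\rangle$ for $q\in\partial G(e)$. The next lemma is the classical inequality behind [18, 19].

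**Lemma 4.** Let $G$ be centered, and let $(e_n)_{n\in\mathbb Z}$ and $(q_n)_{n\in\mathbb Z}$ be square summable, with $q_n\in\partial G(e_n)$. Then, for every $k\in\mathbb Z$,
$$\textstyle\sum_n\langle q_{n+k},e_n\rangle\le\sum_n\langle q_n,e_n\rangle .$$
If $\nabla G$ is $\ell$-Lipschitz, the same holds with $e_n-q_n/\ell$ in place of $e_n$ on both sides.

The key construction combines these inequalities over all lags $k$. A single choice of weights serves every $T$, $\alpha$ and $\lambda$.

**Proposition 5.** There exist numbers $h_k\ge0$, $k\in\mathbb Z$, with $\sum_kh_k\le19/20$ and the following property. For $\omega\in[-\pi,\pi]$, put
$$z:=e^{i\omega},\qquad s:=1-\cos\omega,\qquad M:=1-\textstyle\sum_kh_kz^k,\qquad E:=\operatorname{Re}M\ge\tfrac1{20}.$$
Then there is a $y=y(\omega)\in[0,1]$ such that
$$\operatorname{Re}[(1-z^{-1})M]=syE,\qquad |z^{-1}M-\overline M|=\sqrt{2s}\,yE,\qquad y(4s-2-3sy)\ge0. \tag{2}$$

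## 3. ALGORITHM, EXACT CONVERGENCE REGION AND RATES

**Algorithm 1** (AHSDM)**.** Given $x_0\in\mathcal X$, set $x_{1/2}:=T_\alpha x_0-\lambda\nabla f(x_0)$ and, for $n\ge0$,
$$
\begin{aligned}
x_{n+1}&:=\operatorname{Prox}_{\lambda g}(x_{n+1/2}),\\
x_{n+3/2}&:=x_{n+1/2}-[T_\alpha x_n-\lambda\nabla f(x_n)]+[Tx_{n+1}-\lambda\nabla f(x_{n+1})].
\end{aligned}
$$

This is the recursion of the full paper [14, (13)], to which [15] refers for its proofs. The display [15, (6c)] shows only the last bracket of the second line.

Define the subgradients, dual iterates and averages
$$\xi_{n+1}:=\frac{x_{n+1/2}-x_{n+1}}{\lambda},\qquad w_n:=\frac\beta\lambda\sum_{k=1}^nU(x_k-x_*),\qquad \bar x_n:=\frac1n\sum_{k=1}^nx_k .$$
Here $\xi_{n+1}\in\partial g(x_{n+1})$, and $w_n$ does not depend on the choice of $x_*\in\operatorname{Fix}T$.

**Theorem 6.** Let $\alpha\in(0,1)$, and let $T$ satisfy Assumption 1. The following are equivalent.

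(i) $\lambda L<\ell_*:=2-\frac12(1+\alpha)\|I-Q\|$.

(ii) For all $f,g\in\Gamma_0(\mathcal X)$ such that $\nabla f$ is $L$-Lipschitz and a solution exists, and for all $x_0$, the sequence $(x_n)$ converges to a solution.

When (i) holds and a solution exists, $(x_n,w_n)$ converges to an optimal pair.

The next theorem includes the endpoint $\alpha=0$.

**Theorem 7.** Let $\alpha\in[0,1)$, let $T$ satisfy Assumption 1, and let $\eta:=(\ell_*-\lambda L)/2>0$. Given an optimal pair $(x_*,w_*)$, put $R^2:=\|x_0-x_*\|^2+\lambda^2\|w_*\|^2/\beta$. There is an absolute constant $c_0$ such that, for all $n\ge1$,
$$\|x_n-x_*\|^2+\frac{\lambda^2}{\beta}\|w_n-w_*\|^2\le\frac{c_0R^2}{\eta^2}, \tag{3}$$
$$|(f+g)(\bar x_n)-(f+g)(x_*)|\le\frac{c_0R^2}{\eta^2\lambda n},\qquad \|U(\bar x_n-x_*)\|\le\frac{c_0R}{\eta\sqrt\beta\,n}. \tag{4}$$
If $\alpha>0$, then also
$$\sum_{n\ge1}\Big(\|U(x_n-x_*)\|^2+\lambda^2\|\nabla f(x_n)+\xi_{n+1}+Uw_n\|^2\Big)\le\frac{c_0R^2}{\alpha\eta^2}. \tag{5}$$

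Bound (5) extends the averaged rates of [15, Thm. 15] to the whole convergence region. No attempt is made to optimize $c_0$.

**Corollary 8.** Suppose that (1), with $H\neq0$, has a minimizer with a Lagrange multiplier. Let $\tau,\sigma>0$ and $\theta\ge0$ satisfy
$$\tau\sigma\|H\|^2\le1,\qquad 2\tau L+(1+2\theta)\tau\sigma\|H\|^2<4 .$$
From arbitrary $x_0,\nu_0,\nu_{-1}$, iterate
$$
\begin{aligned}
x_{n+1}&:=\operatorname{Prox}_{\tau g}\big(x_n-\tau\nabla f(x_n)-\tau H^\top[\nu_n+\theta(\nu_n-\nu_{n-1})]\big),\\
\nu_{n+1}&:=\nu_n+\sigma(Hx_{n+1}-c).
\end{aligned}
$$
Then $(x_n)$ is bounded, and both the loss error at $\bar x_n$ and $\|H\bar x_n-c\|$ are $O(1/n)$. If $\theta>0$, then $(x_n)$ converges to a minimizer of (1).

The last statement shows why the Fejér argument of [14] cannot reach small $\alpha$.

**Proposition 9.** Let $\alpha<1/3$, $\mathcal X=\mathbb R^2$, $T=0$ and $f=0$.

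(i) If $\partial g$ is replaced by a suitable strongly monotone linear operator, and $\operatorname{Prox}_{\lambda g}$ by the corresponding resolvent, then $(x_n)$ is unbounded for every $x_0\ne0$.

(ii) There is no norm on $\mathcal X^2$ in which the distance from $(x_n,w_n)$ to $(x_*,w_*)$ is nonincreasing in $n\ge0$ for every $g\in\Gamma_0(\mathcal X)$, every optimal pair and every $x_0$.

## 4. PROOFS OF THE CONVERGENCE GUARANTEES

### 4.1. Lemma 4 and Proposition 5

*Proof of Lemma 4.* Since $0\le G(e_n)\le\langle q_n,e_n\rangle$, the values $G(e_n)$ are summable. Summing
$$G(e_n)\ge G(e_{n+k})+\langle q_{n+k},e_n-e_{n+k}\rangle$$
over $n$ gives the first claim. In the smooth case, Fact 3(iii) adds to the summed right-hand side the quantity
$$\tfrac1{2\ell}\textstyle\sum_n\|q_n-q_{n+k}\|^2=\tfrac1\ell\sum_n\big(\|q_n\|^2-\langle q_{n+k},q_n\rangle\big),$$
which gives the second claim. ∎

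*Proof of Proposition 5.* Let $\gamma:=4\pi/(9\sqrt3)=0.806\ldots$, and define the continuous function
$$S(t):=\begin{cases}0,&0\le t\le\pi/6,\\ \gamma(1-\sin3t),&\pi/6\le t\le\pi/2.\end{cases}$$
Expand it in the orthogonal basis $\{\sin jt: j\ge1\text{ odd}\}$ of $L^2[0,\pi/2]$, as $S(t)=\sum_j b_j\sin jt$. The substitution $u=\pi/2-t$ gives
$$b_j=(-1)^{(j-1)/2}\,\frac{4\gamma}\pi\int_0^{\pi/3}(1+\cos3u)\cos ju\,du .$$
The integral equals $\pi/6$ for $j=3$, and $9\sin(j\pi/3)/(j(9-j^2))$ otherwise. Hence $b_1=1$ and $b_3=-2\gamma/3$. For odd $j\ge5$, one has $b_j=0$ if $3\mid j$, and $|b_j|=8/(j(j^2-9))$ otherwise. In particular, the series converges uniformly to $S$. Telescoping along $j=5,11,\dots$ and along $j=7,13,\dots$ yields
$$\sum_{j\ge5}j|b_j|=\frac43\Big(\frac12+\frac14\Big)=1. \tag{6}$$

Put $a_3:=3/4$ and $a_j:=|b_j|$ for odd $j\ge5$. Then $a_j\ge|b_j|$ for all odd $j\ge3$. For $\omega=2t\in[0,\pi]$, define
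$$C(t):=\cos t-\sum_{j\ge3\text{ odd}}a_j\cos jt,\qquad M:=e^{it}\big(C(t)-iS(t)\big).$$
Expanding the sines and cosines,
$$M=1-\sum_{j\ge3\text{ odd}}\Big[\frac{a_j+b_j}2\,z^{(j+1)/2}+\frac{a_j-b_j}2\,z^{-(j-1)/2}\Big].$$
This identifies weights $h_k\ge0$. By (6), their sum is $\sum_ja_j\le3/4+1/5=19/20$. By conjugate symmetry, it suffices to verify (2) for $\omega\in[0,\pi]$.

Write $\rho:=\sin t$, so that $s=2\rho^2$. Directly from the definition of $M$,
$$E=C\cos t+\rho S,\qquad \operatorname{Re}[(1-z^{-1})M]=2\rho S,\qquad z^{-1}M-\overline M=-2iSe^{-it}.$$
For $t\le\pi/6$, (2) therefore holds with $y=0$. For $t>\pi/6$, put $y:=S/(\rho E)\ge0$, which gives the two equalities in (2). It remains to show $3sy\le4s-2$, which also implies $y\le1$ because $s\le2$.

This inequality reads $3\rho S\le(4\rho^2-1)E$, or equivalently,
$$4\rho S\cos^2t\le(4\rho^2-1)\,C\cos t. \tag{7}$$
Since $|\cos jt|\le j\cos t$ for odd $j$, (6) gives
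$$C\ge-\tfrac34\cos3t=\tfrac34(4\rho^2-1)\cos t .$$
On the other hand, $S=\gamma(1+\rho)(2\rho-1)^2$, and $4\rho(1+\rho)=(2\rho+1)^2-1\le\frac89(2\rho+1)^2$. Thus
$$4\rho S\le\tfrac{8\gamma}9(4\rho^2-1)^2\le\tfrac34(4\rho^2-1)^2 .$$
The last two displays imply (7). ∎

### 4.2. The error recursion

Adopt the hypotheses of Theorem 7. The vectors $u_n:=T_\alpha x_n-\lambda\nabla f(x_n)-x_{n+1/2}$ satisfy $u_0=0$, and Algorithm 1 becomes
$$x_{n+1}=\operatorname{Prox}_{\lambda g}\big(T_\alpha x_n-\lambda\nabla f(x_n)-u_n\big),\qquad u_{n+1}=u_n+\beta(\mathrm{Id}-T)x_{n+1}. \tag{8}$$
In particular, $u_n=\lambda Uw_n$. Introduce
$$K:=\sqrt\beta\,U,\qquad B:=\alpha A=\theta K^2,\qquad e_n:=x_n-x_*,\qquad v_n:=\lambda(w_n-w_*)/\sqrt\beta,$$
and the centered functions
$$
\begin{aligned}
F(e)&:=\lambda[f(x_*+e)-f(x_*)-\langle\nabla f(x_*),e\rangle],\\
G(e)&:=\lambda[g(x_*+e)-g(x_*)-\langle\xi_*,e\rangle].
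\end{aligned}
$$
Then (8) is the case $d=0$ of the recursion
$$
\begin{aligned}
e_{n+1}&=e_n-Kv_n-r_n,\qquad r_n:=Be_n+p_n+q_{n+1}+d_{n+1},\\
v_{n+1}&=v_n+Ke_{n+1},
\end{aligned}\tag{9}
$$
where $p_n:=\nabla F(e_n)$ and $q_{n+1}\in\partial G(e_{n+1})$. The disturbance $d=(d_n)_{n\ge1}$ will be needed in Sec. 4.4. Each step of (9) is a proximal step, so the trajectory is uniquely determined by $(e_0,v_0)$ and $d$.

Secs. 4.3 and 4.4 use only the following properties: $F$ and $G$ are centered, $\nabla F$ is $\lambda L$-Lipschitz, $K\ne0$ is symmetric, and
$$0\preceq K\preceq I,\qquad B=\theta K^2,\qquad \lambda L+2\eta=2-(\theta+\tfrac12)\|K\|^2. \tag{10}$$
These imply $\eta<1$ and $\|B\|+\lambda L<2$. By Fact 3(iii), also $\|p_n\|^2\le\lambda L\langle p_n,e_n\rangle$.

Define
$$N_n:=\|e_n\|^2+\|v_n\|^2,\qquad V_n:=N_n-\langle Ke_n,v_n\rangle\ge N_n/2,$$
so that $N_0=R^2$. The quantity $V_n$ is the energy conserved by alternating gradient steps in bilinear games [1]. Expanding the squares in (9) gives
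$$V_n-V_{n+1}=\langle r_n,e_n+e_{n+1}\rangle, \tag{11}$$
$$N_{n+1}-N_n+\|e_{n+1}-e_n\|^2=\|Ke_{n+1}\|^2-2\langle r_n,e_{n+1}\rangle. \tag{12}$$
Finally, put
$$\mathcal D:=\sum_{n\ge1}\big(\langle Be_n,e_n\rangle+\langle p_n,e_n\rangle+\langle q_n,e_n\rangle\big),\qquad \Omega^2:=\sup_{n\ge1}N_n .$$
Each of the three terms in $\mathcal D$ is nonnegative. The norm of a sequence in $\ell^2(n\ge1)$ is denoted by $\|\cdot\|_2$.

### 4.3. An estimate for square-summable trajectories

**Lemma 10.** There is an absolute constant $c_1\ge1$ such that, whenever the sequences $e,v,p,q,d$ in (9) are square summable,
$$\Omega^2\le4\mathcal D+4\|d\|_2\|e\|_2,\qquad \mathcal D\le c_1\Big(\frac{R^2}{\eta^2}+\frac{\|d\|_2\|e\|_2}{\eta}\Big). \tag{13}$$

*Proof.* *Step 1: backward energy estimate.* Since $V_n\to0$, (11) gives
$$V_m=\sum_{n\ge m}\langle r_n,e_n+e_{n+1}\rangle .$$
The mixed terms satisfy
$$
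\begin{aligned}
\langle Be_n,e_{n+1}\rangle&\le\tfrac12\langle Be_n,e_n\rangle+\tfrac12\langle Be_{n+1},e_{n+1}\rangle,\\
\langle p_n,e_{n+1}\rangle&\le F^*(p_n)+F(e_{n+1}),\\
\langle q_{n+1},e_n\rangle&\le G^*(q_{n+1})+G(e_n).
\end{aligned}
$$
All terms on the right are nonnegative, and their total over $n\ge1$ is at most $\mathcal D$. Hence $V_m\le2\mathcal D+2\|d\|_2\|e\|_2$ for $m\ge1$. This proves the first inequality in (13).

*Step 2: an identity at each frequency.* Let $\hat e:=\sum_{n\ge1}e_nz^{-n}$, and define $\hat v,\hat p,\hat q,\hat d$ likewise. With $e_\circ:=(I-B)e_0-p_0-Kv_0$, (9) gives, for almost every $\omega$,
$$
\begin{aligned}
\hat q+\hat d&=-(1-z^{-1})\hat e-z^{-1}(B\hat e+\hat p+K\hat v)+z^{-1}e_\circ,\\
0&=-(1-z^{-1})\hat v+K\hat e+z^{-1}v_0 .
\end{aligned}
$$
Pair the first equation with $\hat e$ and the second with $\hat v$, multiply both by $M$, and add the real parts. With $\ell:=\lambda L+\eta$, the first equality in (2) yields
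$$\Phi+\Lambda=\operatorname{Re}\big[M\big(z^{-1}\langle e_\circ,\hat e\rangle+z^{-1}\langle v_0,\hat v\rangle-\langle\hat d,\hat e\rangle\big)\big], \tag{14}$$
where
$$
\begin{aligned}
\Phi&:=\operatorname{Re}\big[M\langle\hat q,\hat e\rangle+\overline M\langle\hat p,\hat e-\hat p/\ell\rangle\big],\\
\Lambda&:=syE\big(\|\hat e\|^2+\|\hat v\|^2\big)+(1-sy)E\langle B\hat e,\hat e\rangle+\frac E\ell\|\hat p\|^2+\operatorname{Re}\big[(z^{-1}M-\overline M)\langle\hat p+K\hat v,\hat e\rangle\big].
\end{aligned}
$$

*Step 3: lower bound on $\Lambda$.* By the second equality in (2) and Young's inequality, the modulus of the last term of $\Lambda$ is at most
$$E\Big(\frac{\|\hat p\|^2}\ell+\frac{\ell sy^2}2\|\hat e\|^2+sy\|\hat v\|^2+\frac y2\|K\hat e\|^2\Big).$$
Write $\|K\hat e\|^2=\mu\|\hat e\|^2$ with $0\le\mu\le\|K\|^2\le1$. Then $\Lambda\ge E\Psi\|\hat e\|^2$, where
$$\Psi:=sy+\theta\mu(1-sy)-\tfrac12\mu y-\tfrac12\ell sy^2 .$$
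By (10), $\ell\le2-(\theta+\frac12)\mu-\eta$. Substituting this bound and regrouping,
$$\Psi\ge(1-\mu)\,sy(1-y)+\tfrac\mu4\,y(4s-2-3sy)+\theta\mu\big(1-sy+\tfrac12sy^2\big)+\tfrac\eta2sy^2 .$$
The first two terms are nonnegative by Proposition 5. Moreover, $1-sy+\frac12sy^2\ge1-s/2\ge0$. Since $\eta<1$ and $\theta\mu<2$, it follows that
$$\Psi\ge\tfrac12\eta\theta\mu\,(1-sy+sy^2)\ge\tfrac14\eta\theta\mu .$$
Therefore $\Lambda\ge\frac\eta{80}\langle B\hat e,\hat e\rangle$.

*Step 4: averaging over $\omega$.* Extend the sequences indexed by $n\ge1$ by zero to all of $\mathbb Z$. The subgradient relations are preserved, because $F$ and $G$ are centered. The mean of $z^k\langle\hat q,\hat e\rangle$ is $\sum_n\langle q_{n+k},e_n\rangle$, and similarly for $\hat p$. Furthermore,
$$\langle p_n,e_n-p_n/\ell\rangle\ge(1-\lambda L/\ell)\langle p_n,e_n\rangle\ge\tfrac\eta2\langle p_n,e_n\rangle .$$
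By Lemma 4 and $\sum_kh_k\le19/20$, the mean of $\Phi$ is thus at least
$$\tfrac1{20}\textstyle\sum_{n\ge1}\big(\langle q_n,e_n\rangle+\tfrac\eta2\langle p_n,e_n\rangle\big).$$
Together with Step 3, this shows that the left-hand side of (14) has mean at least $\eta\mathcal D/80$.

For the right-hand side, note that $\|e_\circ\|\le3\|e_0\|+\|v_0\|$, so $\|e_\circ\|^2+\|v_0\|^2\le11R^2$. The Fourier coefficients of $M$ have absolute sum at most $2$. The first two terms therefore have total mean at most $2\sqrt{11}R\Omega\le7R\Omega$, and the third at most $2\|d\|_2\|e\|_2$. Consequently,
$$\mathcal D\le\frac{560R\Omega+160\|d\|_2\|e\|_2}\eta\le\frac{\Omega^2}8+\frac{2\cdot560^2R^2}{\eta^2}+\frac{160\|d\|_2\|e\|_2}{\eta}.$$
Inserting the first inequality of (13) proves the second. ∎

### 4.4. Removing square summability

**Proposition 11.** Every trajectory of (9) with $d=0$ satisfies $\mathcal D\le c_1R^2/\eta^2$ and $\Omega^2\le4c_1R^2/\eta^2$.

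*Proof.* Suppose first that $K$ is invertible and that $G$ has a Lipschitz gradient. For $\kappa>0$, consider (9) with $G+\frac\kappa2\|\cdot\|^2$ in place of $G$. Call $\kappa$ *good* if $\|e\|_2<\infty$ for all initial values and all finitely supported $d$. In that case, $p$ and $q$ are square summable by Lipschitz continuity, and $v$ is square summable by (9). Lemma 10 then applies and gives
$$\kappa\|e\|_2^2\le\mathcal D\le c_1\big(R^2/\eta^2+\|d\|_2\|e\|_2/\eta\big). \tag{15}$$

The value $\kappa=3$ is good. Indeed, beyond the support of $d$, (12) and $\|Be_n+p_n\|\le2\|e_n\|$ give
$$N_{n+1}+2\|e_{n+1}\|^2\le N_n+2\|e_n\|^2-\|e_{n+1}\|^2 .$$

Next, let $\kappa$ be good, and let $0\le\kappa-\kappa'\le\kappa\eta/(2c_1)$. Take a trajectory $e'$ for $\kappa'$, with finitely supported disturbance $d'$. Given $m\ge1$, define
$$d_n:=d'_n-(\kappa-\kappa')e'_n\quad(n\le m),\qquad d_n:=0\quad(n>m).$$
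The trajectory $e$ for $\kappa$, with disturbance $d$ and the same initial values, agrees with $e'$ up to time $m$. Hence $\|d\|_2\le\|d'\|_2+(\kappa-\kappa')\|e\|_2$, and (15) yields
$$\tfrac\kappa2\|e\|_2^2\le c_1\big(R^2/\eta^2+\|d'\|_2\|e\|_2/\eta\big).$$
This bounds $\sum_{n=1}^m\|e'_n\|^2$ independently of $m$, so $\kappa'$ is good. Repeating the step shows that every $\kappa\in(0,3]$ is good.

For general $K$ and $G$, take $\varepsilon\in(0,1)$ and use the data
$$K_\varepsilon:=(1-\varepsilon)K+\varepsilon\|K\|I,\qquad B_\varepsilon:=\theta K_\varepsilon^2,\qquad G_\varepsilon:=G^\varepsilon+\tfrac\varepsilon2\|\cdot\|^2 .$$
Since $\|K_\varepsilon\|=\|K\|$, (10) holds with the same $\eta$. By the above and Lemma 10, the corresponding undisturbed trajectory from $(e_0,v_0)$ satisfies both claimed bounds.

It remains to let $\varepsilon\to0$. Given $x$, put $e:=\operatorname{Prox}_G(x)$ and $q:=x-e$. Fact 3(ii) gives
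$$\operatorname{Prox}_{G_\varepsilon}\big((1+\varepsilon)(e+\varepsilon q)+q\big)=e+\varepsilon q .$$
By nonexpansiveness, $\operatorname{Prox}_{G_\varepsilon}(x_\varepsilon)\to\operatorname{Prox}_G(x)$ whenever $x_\varepsilon\to x$. By induction on $n$, the vectors $e_n,v_n,p_n$ of the regularized trajectory converge to those of the original one. By (9), so do the $q_n$. Both bounds pass to the limit, since the terms of $\mathcal D$ are nonnegative. ∎

### 4.5. Rates and convergence

*Proof of Theorem 7.* Proposition 11 gives (3). Let $\bar e_n:=\bar x_n-x_*$. Then $K\bar e_n=(v_n-v_0)/n$, which gives the second bound in (4). By Definition 2,
$$\lambda[(f+g)(\bar x_n)-(f+g)(x_*)]=(F+G)(\bar e_n)+\langle v_0,K\bar e_n\rangle .$$
By convexity, the first term on the right lies in $[0,\mathcal D/n]$. The second has modulus at most $R(\Omega+R)/n$. This proves the first bound in (4).

Now let $\alpha>0$. Then $\sum_{n\ge1}\|Ue_n\|^2\le\mathcal D/\alpha$ and $\sum_{n\ge1}\|p_n\|^2\le2\mathcal D$. Since $\langle p_n,e_n\rangle\ge0$,
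$$-2\langle p_n,e_{n+1}\rangle\le2\|p_n\|^2+\tfrac12\|e_{n+1}-e_n\|^2 .$$
Hence (12) gives
$$N_{n+1}+\tfrac12\|e_{n+1}-e_n\|^2\le N_n+\delta_n, \tag{16}$$
where
$$\delta_n:=\|Ke_{n+1}\|^2+\langle Be_n,e_n\rangle+\langle Be_{n+1},e_{n+1}\rangle+2\|p_n\|^2,\qquad \sum_{n\ge1}\delta_n\le\frac{7\mathcal D}\alpha .$$
It follows that $\sum_{n\ge1}\|e_{n+1}-e_n\|^2\le2\Omega^2+14\mathcal D/\alpha$. Finally, (9) reads
$$\lambda[\nabla f(x_n)+\xi_{n+1}+Uw_n]=e_n-e_{n+1}-Be_n ,$$
and $\|Be_n\|^2\le2\langle Be_n,e_n\rangle$. These estimates prove (5). ∎

*Proof of Theorem 6, (i)⇒(ii) and the final claim.* By (16), $N_n$ converges for every choice of the optimal pair, and $x_{n+1}-x_n\to0$. By (3), $(x_n,w_n)$ has a cluster point $(\tilde x,\tilde w)$. By (5), $\tilde x\in\operatorname{Fix}T$, and $\xi_{n+1}\to-\nabla f(\tilde x)-U\tilde w$ along the corresponding subsequence. Since the graph of $\partial g$ is closed, $(\tilde x,\tilde w)$ is optimal. For this pair, $N_n$ tends to zero along a subsequence, and therefore along the whole sequence. ∎

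*Proof of Corollary 8.* Take $\lambda:=\tau$, $\alpha:=\theta/(1+\theta)$, and
$$Tx:=x-(1+\theta)\tau\sigma H^\top(Hx-c).$$
Then $\operatorname{Fix}T=\{x:Hx=c\}$, and the two step-size conditions become $\beta\|A\|\le1$ and $\lambda L<\ell_*$. For $n\ge1$, one has $\nu_n-\nu_{n-1}=\sigma(Hx_n-c)$. Thus the iteration is (8), started at $x_1$, with $u_n=\tau H^\top(\nu_n-\nu_1)$ and with $f$ replaced by $f+\langle\nu_1,H\cdot-c\rangle$. This replacement does not change the solutions. Since $\|Ue\|$ is a constant multiple of $\|He\|$, the claims follow from Theorems 6 and 7. ∎

## 5. TESTS OF SHARPNESS

### 5.1. Quadratic losses

*Proof of Theorem 6, (ii)⇒(i).* Suppose that $\lambda L\ge\ell_*$. Fix $x_*\in\operatorname{Fix}T$, and let $f:=\frac L2\|\cdot-x_*\|^2$ and $g:=0$. The only solution is $x_*$. Let $e_0$ be an eigenvector of $A$ with eigenvalue $a:=\|A\|$. By (8),
$$e_1=(1-\alpha a-\lambda L)e_0,\qquad e_{n+2}=(2-a-\lambda L)e_{n+1}-(1-\alpha a-\lambda L)e_n .$$
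At $-1$, the characteristic polynomial takes the value $2(\ell_*-\lambda L)\le0$. It therefore has real roots $z_1\le-1$ and $z_2$. Here $z_2\ne0$, since otherwise $z_1=1-\beta a\ge0$. As $e_1=z_1z_2e_0$,
$$e_{n+1}-z_2e_n=z_1^n\,z_2(z_1-1)\,e_0 ,$$
which does not tend to zero. ∎

At $\alpha=0$, the averaging in (4) cannot be omitted. With $T=0$ and $f=g=0$, the iterates satisfy $x_{n+2}=x_{n+1}-x_n$ and have period six whenever $x_0\ne0$.

### 5.2. Monotone operators and Fejér monotonicity

*Proof of Proposition 9.* Identify $\mathbb R^2$ with $\mathbb C$. For $\zeta=e^{i\omega}\ne1$,
$$\operatorname{Re}\frac{\beta}{\zeta(1-\zeta)}=\beta\big(\cos\omega+\tfrac12\big).$$
Since $\beta>2/3$, this exceeds $1$ for small $\omega$. By continuity, there is a $\zeta$ with $|\zeta|>1$ such that $\chi:=\beta/(\zeta(1-\zeta))-1$ has positive real part. Multiplication by $\chi$ is then a strongly monotone linear operator on $\mathbb R^2$.

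Use this operator in place of $\lambda\partial g$. Recursion (8) gives
$$x_1=\zeta(1-\zeta)x_0,\qquad x_{n+2}=x_{n+1}-\zeta(1-\zeta)x_n .$$
Hence $x_{n+1}-(1-\zeta)x_n=-\zeta^n(1-\zeta)^2x_0$, which proves (i).

This unbounded orbit satisfies the equations in (9) with $p=d=0$, $e_n=x_n$ and $q_n=\chi e_n$, and the real inner products $\langle q_n,e_n\rangle$ are nonnegative. Fix $n$, and define
$$w_*:=-\sqrt\beta\,v_n/\lambda,\qquad g(x):=\lambda^{-1}\max\{0,\langle q_{n+1},x\rangle\}-\langle w_*,x\rangle .$$
The pair $(0,w_*)$ is optimal for this convex loss. The associated centered function is $G=\max\{0,\langle q_{n+1},\cdot\rangle\}$, and $q_{n+1}\in\partial G(e_{n+1})$. So the first step of AHSDM on this task, started at the point $e_n$, takes the error $(e_n,v_n)$ to $(e_{n+1},v_{n+1})$. A norm as in (ii) would thus be nonincreasing at every step of the unbounded orbit, which is impossible. ∎
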